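# Marginal Likelihood Can Be Logarithmically Slow or Inconsistent under Adaptive Sampling of Noise-Free Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximum likelihood estimation of the smoothness of a Matérn Gaussian process (GP) from $T$ noise-free queries that are chosen adaptively, as in Bayesian optimization and active learning. Existing consistency results require designs that are fixed in advance and nearly uniform, and it has been unclear whether adaptivity is harmless. We settle this question. If the amplitude is searched over a bounded range, the estimate is consistent under every sampling rule, with error $O(1/\ln T)$. This rate is sharp in dimension $d\ge2$ when the true smoothness exceeds one, although the rate on a grid is $T^{-1/2}$. If the amplitude is unconstrained and $d\ge2$, the estimate is strongly consistent under every rule exactly when the true smoothness is at most one. The main tool is an algorithm-independent bound on the ratio of the posterior standard deviations of two kernels.

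## 1 Introduction

This paper concerns the marginal likelihood step in sequential GP methods, which fit the kernel to data collected by the method itself. The smoothness $\nu$ is the hyperparameter that sets the rate at which the credible intervals shrink. Its maximum likelihood estimator (MLE) is well understood on grids and quasi-uniform designs. An optimizer produces neither: its queries cluster, and they depend on the observed values.

The literature suggests two opposite answers. Korte-Stapff et al. [1] prove consistency for quasi-uniform designs and expect that any sequence of sites should suffice. Ha et al. [2, Section 4.1] argue that likelihood estimates may be inconsistent on data collected by Bayesian optimization, and they modify the algorithm to avoid the issue. To our knowledge, there has been neither a consistency theorem nor a counterexample for the smoothness MLE under general adaptive sampling.

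**Contributions.**

- With a bounded amplitude range, the MLE has error $O(1/\ln T)$ under every sampling rule (Theorem 1). We construct a rule that makes it this slow, even if all other parameters are known (Theorem 2). In that case a simple alternative estimator is better by a factor $\sqrt T$ (Theorem 4).
- With an unconstrained amplitude, there is a threshold at smoothness one. Up to the threshold, the MLE is consistent under every rule. Above it, a single rule makes the MLE inconsistent for all true parameters (Theorem 3).
- Our technical tool is a bound on ratios of posterior standard deviations that holds along every query sequence (Lemma 5).

**Related works.** Karvonen [3] proves that the MLE does not undersmooth on quasi-uniform designs. His general criterion involves sums of logarithms of variance ratios, and we use it in the same way. Consistency for quasi-uniform designs on manifolds is proved in [1], and parametric rates on grids and quasi-uniform designs are obtained in [4, 5]. For adaptive queries, Bull [6] shows that expected improvement with estimated parameters can fail on a fixed function. Wang [7] proves that GP-UCB with likelihood-fitted variance and lengthscale has no regret when the observations are noisy. Both take the smoothness as known.

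Our starting point is Iwazaki's analysis of noise-free GP-UCB [8]. He bounds posterior standard deviations along arbitrary sequences by adding artificial noise, tuning its level so that the information gain is linear in the number of points, and deleting points. We transfer this argument from one kernel to a pair of kernels. Related geometric-mean bounds for one kernel appear in [9]. Our counterexample borrows the nested intervals that show that thresholds are not learnable online [10].

**Table 1.** Guarantees for the smoothness MLE. The true smoothness is $\nu_0$, and our lower bounds assume $d\ge2$.

| Result | Design | Guarantee |
|---|---|---|
| [3] | fixed, quasi-uniform | no undersmoothing |
| [1] | fixed, quasi-uniform | consistent |
| [4, 5] | fixed, grid or quasi-uniform | error of order $T^{-1/2}$ |
| **Theorems 1, 2** (bounded amplitude) | **any adaptive rule** | $O(1/\ln T)$, sharp for $\nu_0>1$ |
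| **Theorem 3** (free amplitude) | **any adaptive rule** | always consistent iff $\nu_0\le1$ |

## 2 Preliminaries

**Kernel family.** Let $\mathcal X=[0,1]^d$. For $\theta=(\nu,\ell,\tau)$, the Matérn kernel is
$$k_\theta(x,x')=\tau\int_{\mathbb R^d}e^{\mathrm i\xi\cdot(x-x')}\,w(\xi)^{-\nu-d/2}\,d\xi,\qquad w(\xi)=1+\ell^2\|\xi\|^2 .$$
The search set is $\Theta=[\nu_-,\nu_+]\times[\ell_-,\ell_+]\times I$, with $\nu_-,\ell_->0$. The amplitude is *bounded* if $I=[\tau_-,\tau_+]\subset(0,\infty)$, and *free* if $I=(0,\infty)$. The free case is the usual profile likelihood. The ranges of $\ell$ and $\tau$ may be single points.

We call $\tau\ell^{-2\nu-d}$ the *tail coefficient*. For $d\le3$, it is the combination of $\tau$ and $\ell$ that can be estimated consistently on a bounded domain [11].

**Adaptive sampling.** Let $f\sim\mathrm{GP}(0,k_{\theta_0})$ with $\theta_0=(\nu_0,\ell_0,\tau_0)\in\Theta$. A *sampling rule* selects $x_t\in\mathcal X$ as a measurable function of the past and of an independent seed, and observes $y_t=f(x_t)$. Repeated queries carry no information, so we take the points to be distinct. We write $\mathrm{sep}_T=\min_{s<t\le T}\|x_s-x_t\|$.

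**Likelihood.** Under $\theta$, the conditional law of $y_t$ given the past is normal, with the usual posterior mean $\mu_{\theta,t}$ and variance $\sigma^2_{\theta,t}$. If $K_\theta$ is the kernel matrix of $x_1,\dots,x_T$, then
$$\ln\det K_\theta=\sum_{t\le T}\ln\sigma_{\theta,t}^2,\qquad Q_\theta:=y^\top K_\theta^{-1}y=\sum_{t\le T}\frac{(y_t-\mu_{\theta,t})^2}{\sigma^2_{\theta,t}} .$$
Up to a constant, the log-likelihood is $\Lambda_T(\theta)=-\frac12(\ln\det K_\theta+Q_\theta)$. Let $\hat\theta_T=(\hat\nu_T,\hat\ell_T,\hat\tau_T)$ be any maximizer over $\Theta$. The true innovations $Z_t=(y_t-\mu_{\theta_0,t})/\sigma_{\theta_0,t}$ are independent standard normal variables under every rule.

**Elementary comparisons.** When $\ell$ and $\tau$ are fixed, we index by $\nu$ alone. Comparing spectral densities shows that $K_\nu$ decreases in the Loewner order as $\nu$ grows. It also shows that replacing $\ell$ by $\ell'$ changes $K_\theta$ by a factor of at most $e^{C|\ell-\ell'|}$ in that order. Loewner inequalities pass to the posterior variances, because
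$$\sigma^2_{\theta,t}=\min\{a^\top K_\theta a: a_t=1,\ a_s=0\text{ for }s>t\}.$$
Finally, $\nu\mapsto\ln\det K_\nu$ is convex. This follows from Hölder's inequality and Andréief's identity,
$$\det K_\nu=\frac{\tau^T}{T!}\int\big|\det(e^{\mathrm i\xi_s\cdot x_t})_{s,t}\big|^2\prod_{s\le T}w(\xi_s)^{-\nu-d/2}\,d\xi_1\cdots d\xi_T .$$

Unless stated otherwise, the constants $c,C,T_0$ depend only on $d,\nu_\pm,\ell_\pm$. The values of $c$ and $C$ may change from line to line.

## 3 Maximum Likelihood under Adaptive Sampling

**Theorem 1 (Upper bound for every rule).** Suppose that the amplitude is bounded. There is a constant $C$, depending only on $d$ and $\Theta$, such that for every sampling rule, every $\theta_0\in\Theta$ and every $T\ge2$,
$$\mathbb P\big(|\hat\nu_T-\nu_0|>C/\ln T\big)\le Ce^{-T/2}.$$
In particular, $\hat\nu_T\to\nu_0$ almost surely.

**Theorem 2 (Matching lower bound).** Suppose that the amplitude is bounded, $d\ge2$ and $\nu_0>\max\{1,\nu_-\}$. There are a deterministic sampling rule and a constant $c>0$, both depending on $\theta_0$, such that almost surely
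$$\limsup_{T\to\infty}\,(\nu_0-\hat\nu_T)\ln T\ \ge\ c+\frac d4\ln\frac{\tau_0}{\tau_-}.$$
If $\tau_0/\tau_-$ exceeds a constant, then the estimated tail coefficient is also below half of the true one infinitely often, almost surely.

**Theorem 3 (Threshold for a free amplitude).** Suppose that the amplitude is free.

- **(a)** Under every rule, $\limsup_T\hat\nu_T\le\nu_0$ almost surely. If $\nu_0\le1$, then $\hat\nu_T\to\nu_0$ almost surely. For any $\nu_0$, this convergence holds almost surely on the event that $\mathrm{sep}_T\ge\exp(-T^\beta)$ for some $\beta$ and all large $T$.
- **(b)** Let $d\ge2$. There is one deterministic rule such that, for every $\theta_0\in\Theta$ with $\nu_0>\max\{1,\nu_-\}$, we have $\liminf_T\hat\nu_T<\nu_0$ almost surely.

When $\nu$ is the only unknown, the slow rate of Theorem 2 is a defect of the estimator. The data contain enough information for a much faster rate.

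**Theorem 4 (A faster estimator).** Suppose that $\ell_0$ and $\tau_0$ are known. Let $T\ge T_0$ and $0<z\le\sqrt T/17$. Let $\tilde\nu_T$ be the largest $\nu\in[\nu_-,\nu_+]$ with $Q_\nu\le T+4z\sqrt T$, or $\nu_-$ if there is none. Under every rule, with probability at least $1-2e^{-z^2}$,
$$0\le\tilde\nu_T-\nu_0\le\frac{17dz}{\sqrt T\ln T}.$$

**Proof sketch.** The positive results need a wrong smoothness to produce wrong predictive variances in many rounds, wherever the rule samples. Separate bounds on the two variances cannot give this, because the rule can make both arbitrarily small. We bound their ratio instead.

**Lemma 5 (Relative posterior standard deviations).** Fix $\ell$, $\tau$ and $\nu_-\le\nu<\nu+\delta\le\nu_+$. For any distinct $x_1,\dots,x_T\in\mathcal X$, let $\rho_t=\sigma_{\nu+\delta,t}/\sigma_{\nu,t}\le1$. The $j$-th largest of $\rho_1,\dots,\rho_T$ is at most $(Cj^{-1/d})^\delta$. Consequently, for $T\ge T_0$,
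$$\#\{t:\rho_t^2\le T^{-\delta/d}\}\ge \frac T2,\qquad \ln\det K_\nu-\ln\det K_{\nu+\delta}\ge\frac{\delta}{2d}\,T\ln T. \tag{1}$$

With a bounded amplitude, the other parameters can compensate for only $O(T)$ of this discrepancy. That gives Theorem 1. With a free amplitude, we use the count in (1): no single amplitude fits both the first few rounds and the counted rounds. That gives Theorem 3(a).

The lower bounds use tiny, almost collinear clusters of queries. When $\nu>1$, such a cluster measures a transverse derivative of $f$, with an error caused by the roughness of $f$. The variance of this error passes from negligible to enormous within a narrow window of $\nu$, and the rule can place the window anywhere.

By nesting the windows, the rule makes successive digits of $\nu$ decide which measurements the model regards as noisy. One value of $\nu$ below $\nu_0$ then treats exactly the largest innovations as noise. It gains order $T$ in log-likelihood. This pays for a bias of order $1/\ln T$ with a bounded amplitude, and for a constant bias with a free amplitude. Full proofs are in Appendix A.

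**Relation to the existing research.** Theorem 1 confirms the expectation of [1] for the Euclidean Matérn family with a bounded amplitude, even when the sites depend on the data. It covers GP-UCB, expected improvement and Thompson sampling, with or without refitting of the kernel. Theorems 2 and 3(b) show that the concern of [2] is also justified. Adaptivity can make the MLE inconsistent for parameters that it estimates consistently on a grid.

### 3.1 Proof of Lemma 5

By a *functional* we mean a real linear combination of values and derivatives of $f$ at finitely many points of $\mathcal X$, with finite variance. The next lemma supplies the information gain bound. It is proved in Appendix A.1.

**Lemma 6 (Relative eigenvalues).** Let $K_\nu$ and $K_{\nu+\delta}$ be the covariance matrices of finitely many linearly independent functionals, with parameters as in Lemma 5. The $j$-th largest eigenvalue of $K_\nu^{-1}K_{\nu+\delta}$ is at most $(C_0j^{-2/d})^\delta$ for a constant $C_0$.

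**Proof of Lemma 5.** Let $K_\nu=LL^\top$ be the Cholesky factorization, and put $G=L^{-1}K_{\nu+\delta}L^{-\top}$. Let $g\sim N(0,G)$. The matrix $L^{-1}$ is lower triangular with diagonal entries $1/\sigma_{\nu,t}$, so
$$\operatorname{Var}(g_t\mid g_1,\dots,g_{t-1})=\rho_t^2 .$$
The ratios are thus the noise-free posterior standard deviations of a single Gaussian vector, and we can follow the strategy of [8].

Let $S$ index the $j$ largest ratios, and let $\rho$ be the smallest of them. Delete the coordinates outside $S$, and add independent $N(0,\lambda^2)$ noise to the others. The conditional variance of each remaining coordinate, given the earlier remaining ones, is then at least $\rho^2+\lambda^2$. By the chain rule for determinants, eigenvalue interlacing and Lemma 6,
$$j\ln\Big(1+\frac{\rho^2}{\lambda^2}\Big)\le\ln\det(\mathbf I+\lambda^{-2}G_{SS})\le\sum_{i\le j}\ln\Big(1+\frac{(C_0i^{-2/d})^\delta}{\lambda^2}\Big).$$
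Choose $\lambda^2=(C_0j^{-2/d})^\delta$, which makes the information gain linear in $j$. Indeed, the right side is at most
$$\sum_{i\le j}\ln\big(2(j/i)^{2\delta/d}\big)\le j(\ln2+2\delta/d).$$
Hence $\rho^2\le\lambda^2(2e^{2\delta/d}-1)\le\lambda^2e^{4\delta/d}$, which is the first claim.

Applying this claim to all $j\ge T/2$ gives the count in (1), with $T_0$ independent of $\delta$. The determinant bound follows because its left side equals $-\sum_t\ln\rho_t^2$ and every $\rho_t\le1$. ∎

## 4 Discussion

The following questions remain open.

- **Specific acquisition functions.** Our lower bounds use adversarial rules whose queries are far closer than machine precision. Theorem 3(a) shows that such closeness is necessary for inconsistency of $\hat\nu_T$. We do not know the exact rate under GP-UCB, or the worst rate among rules with polynomially separated queries.
- **Other estimators.** With an unknown amplitude, we do not know whether any estimator improves on $1/\ln T$ uniformly over adaptive rules.
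- **Remaining regimes.** The construction needs $d\ge2$ and $\nu_0>1$. Sharpness of Theorem 1 outside this range is open. So is consistency under every rule with a free amplitude when $d=1$ and $\nu_0>1$.

## 5 Conclusion

We have determined when marginal likelihood recovers the Matérn smoothness under every adaptive noise-free sampling rule in dimension at least two. With a bounded amplitude it always does, but possibly only at rate $1/\ln T$. With a free amplitude it does so exactly up to smoothness one. The positive results rest on a comparison of two posterior variances that requires nothing of the design.

## Appendix A. Proofs for Section 3

### A.1 Spectral estimates

The *symbol* of a functional $a$ is $\hat a(\xi)=a(e^{\mathrm i\xi\cdot x})$. Take $\tau=1$ and put $s=\nu+d/2$. The variance of $a(f)$ is $V_\nu(a)=\int|\hat a|^2w^{-s}$. If $\pi_a$ is the probability measure with density proportional to $|\hat a|^2w^{-s}$, then
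$$V_{\nu+\delta}(a)/V_\nu(a)=\mathbb E_{\pi_a}w^{-\delta}. \tag{2}$$

**Proof of Lemma 6.** Let $\chi\in C_c^\infty((-\pi,\pi)^d)$ equal one near $\mathcal X$, and write $\chi(x)=\int\tilde\chi(\xi)e^{\mathrm i\xi\cdot x}d\xi$. Fourier inversion and Fourier series give
$$\hat a(k)=\int\tilde\chi(\xi-k)\hat a(\xi)\,d\xi,\qquad \hat a(\xi)=\sum_{k\in\mathbb Z^d}\tilde\chi(k-\xi)\hat a(k).$$
The function $\tilde\chi$ decays rapidly. Cauchy–Schwarz and the inequality $1+\|\xi\|^2\le2(1+\|k\|^2)(1+\|\xi-k\|^2)$, together with its symmetric version, therefore yield
$$\int|\hat a|^2w^{-s}\asymp\sum_{k\in\mathbb Z^d}|\hat a(k)|^2(1+\|k\|^2)^{-s},$$
uniformly for $0\le s\le2\nu_++d/2$.

Since $a$ is real, the conditions $\hat a(k)=0$ for $\|k\|_\infty<J$ define a subspace of codimension at most $(2J-1)^d$. On it, $\mathbb E_{\pi_a}w^{-\nu_+}\le CJ^{-2\nu_+}$. By Jensen's inequality, the ratio (2) is at most $(CJ^{-2})^\delta$.

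For $j\ge2$, take the largest $J$ with $(2J-1)^d<j$. Then $J\ge cj^{1/d}$, and the Courant–Fischer theorem gives the claim. For $j=1$, use $w\ge1$. ∎

The first inequality of the next lemma is classical for point values [12, Chapter 12].

**Lemma 7 (Separated sites).** Let $q\ge0$ be an integer and $\gamma>0$. Consider distinct functionals $r^{|\alpha|}\partial^\alpha f(z)$ with $|\alpha|\le q$, where the sites $z$ are $r$-separated and $r\le\sqrt d$. For $q+\gamma\le\nu\le\nu+\delta\le\nu_+$, their covariance matrices satisfy
$$K_\nu\succeq c\tau r^{2\nu}\mathbf I,\qquad K_{\nu+\delta}\succeq(cr^2)^\delta K_\nu,$$
where $c$ may also depend on $\gamma$.

*Proof.* Take $\tau=1$ and identify a functional $a$ with its coefficients $(a_{z,\alpha})$. Let $\phi\ge0$ be smooth, supported in the open ball of radius $1/2$, and equal to one near the origin. Put
$$g(x)=\sum_{z,\alpha}a_{z,\alpha}\phi_\alpha\big((x-z)/r\big),\qquad \phi_\alpha(x)=\phi(x)x^\alpha/\alpha! .$$
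Then $a(g)=\|a\|^2$. The supports at different sites are disjoint, so $\|g\|_{H^p}^2\le Cr^{d-2p}\|a\|^2$ for $p=0$ and $p=\lceil\nu_++d/2\rceil$. Hölder's inequality extends this to $p=s$. Since $a(g)^2\le CV_\nu(a)\|g\|_{H^s}^2$, the first claim follows.

For $R\ge1/r$, Plancherel's theorem applied to $\sum_zb_z\phi(R(x-z))$ gives
$$\int_{\|\xi\|\le R}\Big|\sum_zb_ze^{\mathrm i\xi\cdot z}\Big|^2d\xi\le CR^d\|b\|^2,$$
because the Fourier transform of $\phi$ is bounded away from zero on the unit ball. Hence $\int_{\|\xi\|\le R}|\hat a|^2\le CR^d(rR)^{2q}\|a\|^2$. Summing over dyadic shells, we obtain
$$\int_{\|\xi\|>1/r}|\hat a|^2w^{-s+\gamma/2}\le Cr^{2\nu-\gamma}\|a\|^2\le Cr^{-\gamma}V_\nu(a).$$
For $\|\xi\|\le1/r$ we have $w^{\gamma/2}\le Cr^{-\gamma}$. Thus $\mathbb E_{\pi_a}w^{\gamma/2}\le Cr^{-\gamma}$, and Jensen's inequality bounds (2) from below by $(cr^2)^\delta$. ∎

### A.2 Proofs of Theorems 1 and 4

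In this subsection the index $\nu$ stands for $(\nu,\ell_0,\tau_0)$. Fix $\delta>0$ and let $\rho_t=\sigma_{\nu_0+\delta,t}/\sigma_{\nu_0,t}$. Then
$$Q_{\nu_0+\delta}=\sum_t\rho_t^{-2}(Z_t-b_t)^2,$$
where $\rho_t$ and $b_t$ are determined before $y_t$ is observed. For standard normal $Z$, any $b$ and any $v>0$, we have $\mathbb Ee^{-v(Z-b)^2}\le(1+2v)^{-1/2}$. Iterated conditioning and Markov's inequality show that, for $u,x>0$, with probability at least $1-e^{-x}$,
$$uQ_{\nu_0+\delta}\ge\tfrac12\sum_t\ln(1+2u\rho_t^{-2})-x. \tag{3}$$

**Proof of Theorem 1.** Constants may now depend on $\Theta$, and we may assume $T\ge T_0$. There is $M\ge1$ with $M^{-1}K_\nu\preceq K_\theta\preceq MK_\nu$ for every $\theta=(\nu,\ell,\tau)\in\Theta$. Since $Q_{\nu_0}\sim\chi^2_T$, we have $Q_{\nu_0}\le6T$ with probability at least $1-e^{-T}$. We work on this event and put $\Delta(\theta)=2\Lambda_T(\theta_0)-2\Lambda_T(\theta)$.

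*Undersmoothing.* For $\nu<\nu_0$, (1) and $Q_\theta\ge0$ give
$$\Delta(\theta)\ge\frac{\nu_0-\nu}{2d}\,T\ln T-T\ln M-6T. \tag{4}$$
This is positive when $\nu_0-\nu>C/\ln T$.

*Oversmoothing.* The function $D(\delta)=\ln\det K_{\nu_0}-\ln\det K_{\nu_0+\delta}$ is concave, nonnegative and zero at the origin. Therefore every $\theta\in\Theta$ with $\delta\le\nu-\nu_0\le2\delta$ satisfies
$$\Delta(\theta)\ge M^{-1}Q_{\nu_0+\delta}-2D(\delta)-CT .$$
Apply (3) with $u=1/(6M)$ and $x=T$. As $\ln(1+2u\rho_t^{-2})\ge\ln(2u)-\ln\rho_t^2$, we get $M^{-1}Q_{\nu_0+\delta}\ge3D(\delta)-CT$. Thus $\Delta(\theta)\ge D(\delta)-CT$. By (1), this is positive for $\delta\ge C_1/\ln T$, with $C_1$ large enough.

Take a union bound over the values $\delta=2^iC_1/\ln T\le\nu_+-\nu_0$, $i\ge0$, of which there are at most $CT$. Since $\Delta(\hat\theta_T)\le0$, the tail bound follows. The Borel–Cantelli lemma gives almost sure convergence. ∎

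**Proof of Theorem 4.** By [13, Lemma 1], $\mathbb P(\chi_T^2>T+2z\sqrt T+2z^2)\le e^{-z^2}$. Hence $\tilde\nu_T\ge\nu_0$ with probability at least $1-e^{-z^2}$.

Put $b=17z/\sqrt T\le1$ and $\delta=db/\ln T$. We may assume $\nu_0+\delta\le\nu_+$. By (1), $\rho_t^{-2}\ge1+b$ in at least half of the rounds, and $\rho_t^{-2}\ge1$ in all rounds. Insert these bounds in (3) with $x=z^2$ and $u=z/(2\sqrt T)$, and use $\ln(1+v)\ge v-v^2/2$. This gives
$$Q_{\nu_0+\delta}\ge T+bT/2-4uT-z^2/u>T+4z\sqrt T .$$
Since $Q_\nu$ is nondecreasing in $\nu$, we conclude that $\tilde\nu_T\le\nu_0+\delta$. ∎

### A.3 Proof of Theorem 3(a)

**A uniform likelihood bound.** Define
$$u_t(\theta)=\ln\frac{\sigma^2_{\theta,t}}{\sigma^2_{\theta_0,t}},\qquad \psi(u)=\tfrac12\ln\cosh(u/2),\qquad H_T(\theta)=\sum_{t\le T}\psi(u_t(\theta)).$$
The function $\psi$ is nonnegative, $\frac14$-Lipschitz and at least $|u|/4-1$. The Hellinger affinity of the two predictive laws in round $t$ is at most $e^{-\psi(u_t(\theta))}$. As in the standard argument of [14], iterated conditioning gives
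$$\mathbb E\exp\big\{\tfrac12(\Lambda_T(\theta)-\Lambda_T(\theta_0))+H_T(\theta)\big\}\le1 .$$

For each integer $R$, take a grid in $\Theta\cap\{|\ln\tau|\le R\}$ with spacing at most $R^{-3}$ in $(\nu,\ell,\ln\tau)$, including the endpoints. It has at most $CR^{10}$ points. By Markov's inequality and Borel–Cantelli, almost surely the exponent above is at most $13\ln R$ for all large $R$, all $T\le R$ and all grid points.

Write $\hat\theta=\hat\theta_T$, $H=H_T(\hat\theta)$ and $\hat K_\nu=K_{(\nu,\hat\ell,\hat\tau)}$. Call an integer $R\ge\max\{T,|\ln\hat\tau|+1\}$ *admissible* if
$$\hat K_{\hat\nu+\varepsilon}\succeq e^{-R\varepsilon}\hat K_{\hat\nu}\quad\text{for }0\le\varepsilon\le\nu_+-\hat\nu .$$
For such an $R$, round $\hat\nu$ up to the grid, and round $\hat\ell$ and $\ln\hat\tau+1/(2R)$ to the nearest grid values. For large $T$, the resulting $\theta'$ satisfies $K_{\hat\theta}\preceq K_{\theta'}\preceq e^{1/T}K_{\hat\theta}$. Then $\Lambda_T(\theta')\ge\Lambda_T(\theta_0)-\frac12$ and $H_T(\theta')\ge H-\frac14$. Hence, almost surely for all large $T$,
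$$H\le14\ln R\quad\text{for every admissible }R. \tag{5}$$

**Finding an admissible $R$.** Fix a rational $\delta>0$ and an integer $\beta\ge1$, and let constants depend also on $\delta$ and $\theta_0$. The first round gives $|\ln\hat\tau|\le|u_1(\hat\theta)|+C\le C(1+H)$. We claim that an admissible $R\le CT^\beta(1+H)$ exists in each of three cases.

1. *$\mathrm{sep}_T\ge\exp(-T^\beta)$.* By Lemma 7 with $q=0$, the Loewner condition holds whenever $R\ge2\ln(1/\mathrm{sep}_T)+C$.

2. *$\hat\nu\ge\nu_0+\delta$.* Put $\hat D=\ln\det\hat K_{\nu_0}-\ln\det\hat K_{\hat\nu}$. All eigenvalues of $\hat K_{\hat\nu}^{-1}\hat K_{\hat\nu+\varepsilon}$ are at most one, so each is at least their product. By convexity of the log-determinant, the product is at least $e^{-\varepsilon\hat D/\delta}$. Finally,
$$\hat D\le\sum_t|u_t(\hat\theta)|+T(|\ln\hat\tau|+C)\le CT(1+H).$$

3. *$\nu_0\le1$ and $\hat\nu\le\nu_0-\delta$.* Let $x_t$ be the later point of a closest pair, and let $r=\mathrm{sep}_T$. Lemma 7 gives $\sigma^2_{\hat\theta,t}\ge c\hat\tau r^{2\hat\nu}$. The increment over this pair has squared symbol at most $4(r\|\xi\|)^{2\nu_0-\delta}$, so $\sigma^2_{\theta_0,t}\le Cr^{2\nu_0-\delta}$. Thus
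$$\delta\ln(1/r)\le u_t(\hat\theta)-\ln\hat\tau+C\le C(1+H),$$
and the criterion of case 1 applies.

In each case, (5) implies $H\le15\beta\ln T$ for large $T$.

**A lower bound on $H$.** Suppose that $|\hat\nu-\nu_0|\ge\delta$, and put $v_t=u_t(\hat\theta)-\ln(\hat\tau/\tau_0)$. Fix an integer $m>60d\beta/\delta$. By compactness of the ranges of $\nu$ and $\ell$, the numbers $|v_1|,\dots,|v_m|$ are bounded by a finite random variable that does not depend on $T$. By (1), at least $T/2$ rounds have $|v_t|\ge(\delta/d)\ln T-C$.

Pair the first $m$ rounds with $m$ later rounds of this kind. Each pair satisfies $|u_s|+|u_t|\ge|v_t|-|v_s|$, whatever the value of $\hat\tau$. Therefore
$$H\ge\frac{m\delta}{4d}\ln T-O(1),$$
which exceeds $15\beta\ln T$ for large $T$.

Almost surely, then, $|\hat\nu_T-\nu_0|\ge\delta$ occurs together with one of the three cases only finitely often. There are countably many pairs $(\delta,\beta)$, so all assertions of part (a) follow. ∎

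### A.4 One stage of the adversarial rule

Let $d\ge2$. Fix an integer $q\ge1$ and $\gamma\in(0,1)$. Constants in this subsection may also depend on $\gamma$. A *target* is a pair
$$\nu_1\in[q+\gamma,q+1)\cap(\nu_-,\nu_+),\qquad \ell_1\in[\ell_-,\ell_+].$$

**Lemma 8.** There is a constant $\delta_*>0$ with the following property. Let $F\subset\mathcal X$ be a fixed finite set of dyadic points, and let $p_0>0$. Let $h=2^{-j}$ be sufficiently small, depending only on $F$, $p_0$ and the constants. For every target and every $\varepsilon>0$, there is a deterministic rule that queries $F$ and then $(q+2)h^{-d}$ further dyadic points, and that has finitely many possible query sequences. The MLE based on all its queries satisfies
$$\mathbb P_{\theta_0}(\hat\nu<\nu_1+\varepsilon)\ge1-p_0$$
whenever, for $\delta=\nu_0-\nu_1$ and some $\tau_1\in I$,
$$\varepsilon\le\delta\le\delta_*,\qquad|\ell_0-\ell_1|\le\delta_*,\qquad|\ln(\tau_1/\tau_0)-2\delta\ln h|\le\delta_*. \tag{6}$$

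*Proof.* We first analyze an ideal experiment that observes derivatives. We then realize it by point queries.

Let $z_1,\dots,z_m$ be the centers of the $m=h^{-d}$ dyadic cubes of side $h$. For small $h$ we have $F\subset h\mathbb Z^d$ and $|F|\le m$. In particular, $F\cup\{z_i\}$ is $h/2$-separated.

Let $Y$ list the $n_0=|F|+m$ values of $f$ on this set, followed, for $i=1,\dots,m$, by
$$h\,\partial_1f(z_i),\ \dots,\ h^q\partial_1^qf(z_i),\quad h\,\partial_2f(z_i).$$
Its length is $n=|F|+(q+2)m$. Let $t_i$ be the position of $h\,\partial_2f(z_i)$. Write $\Sigma_\theta$ for the covariance of $Y$ when $\nu>q$, and $\mathcal L(\Sigma)$ for the log-density of $N(0,\Sigma)$ at $Y$.

Put $\bar\Sigma=\Sigma_{(\nu_1,\ell_1,1)}$, let $\bar L$ be its Cholesky factor, and let $W=\bar L^{-1}Y$. For a constant $a>0$ chosen below, define
$$\hat s^2=\frac1{n_0}\sum_{t\le n_0}W_t^2,\qquad \omega_i=\mathbf 1\{W_{t_i}>a\hat s\}. \tag{7}$$
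The bit $\omega_i$ depends only on $Y_1,\dots,Y_{t_i}$, and it is unchanged when $Y$ is rescaled. Let $v\in\{0,1\}^n$ have entry $\omega_i$ at position $t_i$ and zeros elsewhere. Set $U(\omega)=h^{2\nu_1}\operatorname{diag}(v)$.

**Step 1: declaring the selected coordinates noisy gains order $m$.** In this step, let $Y\sim N(0,\Sigma)$ with $\Sigma=\tau_1\bar\Sigma$. By rescaling, assume $\tau_1h^{2\nu_1}=1$. Let $A$ be the inverse Cholesky factor of $\Sigma$. Then $Z=AY=W/\sqrt{\tau_1}$ is standard normal, and $\|A\|\le C$ by Lemma 7.

We also have $A_{t_it_i}\ge c$. To see this, approximate $h\,\partial_2f(z_i)$ by differentiating the Lagrange interpolant at $q+2$ consecutive sites in direction $e_2$, one of which is $z_i$. The error has symbol at most $C\min\{\|h\xi\|^{q+2},\|h\xi\|\}$. Since $1+\gamma\le\nu_1<q+1$, its variance is at most $C\tau_1h^{2\nu_1}=C$. This bounds the conditional variance $A_{t_it_i}^{-2}$.

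Let $k=\sum_i\omega_i$. Concavity of the log-determinant and the variational formula for the inverse of a sum give
$$\ln\det(\Sigma+\operatorname{diag}v)\le\ln\det\Sigma+Ck,$$
$$Y^\top(\Sigma+\operatorname{diag}v)^{-1}Y\le(Y-v)^\top\Sigma^{-1}(Y-v)+k .$$
Consequently,
$$\mathcal L(\Sigma+\operatorname{diag}v)-\mathcal L(\Sigma)\ge(Av)^\top Z-Ck .$$
Write $(Av)_t=A_{tt}v_t+b_t$. Then $b_t$ depends only on $Z_1,\dots,Z_{t-1}$, and $\|b\|^2\le Ck$. The variable $\exp(-b^\top Z-\|b\|^2/2)$ has mean one, so $b^\top Z\ge-Ck-x$ with probability at least $1-e^{-x}$.

With probability at least $1-2e^{-cm}$, we have $\hat s^2/\tau_1\in[1/4,4]$. On this event, $\omega_i=1$ implies $Z_{t_i}>a/2$. The gain is then at least $(ca-C)k-x$, and we choose $a$ so that $ca-C\ge4$.

Given the first $n_0$ coordinates, the bits are independent. On the same event their means are at least $2p:=\mathbb P(N(0,1)>2a)$. Hoeffding's inequality gives $k\ge pm$ except with probability $e^{-2p^2m}$. Taking $x=pm$, we find a constant $c_1>0$ such that
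$$\mathcal L\big(\tau_1(\bar\Sigma+U(\omega))\big)\ge\mathcal L(\tau_1\bar\Sigma)+3pm \tag{8}$$
with probability at least $1-Ce^{-c_1m}$.

**Step 2: passing to the true parameter.** From now on $Y\sim N(0,\Sigma_{\theta_0})$. Let $\kappa_1\ge\dots\ge\kappa_n$ be the eigenvalues of $(\tau_1\bar\Sigma)^{-1}\Sigma_{\theta_0}$. Lemmas 6 and 7, together with (6), give
$$e^{-C\delta_*}h^{-2\delta}(ch^2)^\delta\le\kappa_j\le e^{C\delta_*}h^{-2\delta}(C_0j^{-2/d})^\delta .$$
Hence $|\ln\kappa_j|\le C\delta_*(1+\ln(n/j))$. For small $\delta_*$, it follows that $\sum_j(\kappa_j-1)^2\le C\delta_*^2n$.

The log-likelihood ratio $\mathcal L(\Sigma_{\theta_0})-\mathcal L(\tau_1\bar\Sigma)$ has the law of
$$\tfrac12\sum_j\big[(\kappa_j-1)Z_j^2-\ln\kappa_j\big]$$
with independent standard normal $Z_j$. Its mean is at most $C\delta_*m$ and its variance is at most $Cm$. For a small enough constant $\delta_*$, it is therefore at most $m\min\{p,c_1/2\}$ with probability $1-O(1/m)$.

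By a change of measure, (8) fails under $\theta_0$ with probability at most $O(1/m)+Ce^{-c_1m/2}$. Thus, with probability tending to one,
$$\mathcal L\big(\tau_1(\bar\Sigma+U(\omega))\big)\ge\mathcal L(\Sigma_{\theta_0})+2pm .$$

**Step 3: no noise-free model gains as much.** The profile log-likelihood is
$$\mathcal L^*(\Sigma)=\sup_{\tau>0}\mathcal L(\tau\Sigma)=\text{const}-\tfrac12\ln\det\Sigma-\tfrac n2\ln(Y^\top\Sigma^{-1}Y).$$
For fixed $\Sigma$, the variable $\exp(\mathcal L^*(\Sigma)-\mathcal L^*(\Sigma_{\theta_0}))$ is the likelihood ratio of the direction $Y/\|Y\|$. It therefore has mean one.

By Lemma 7, $\mathcal L^*(\Sigma_\theta)$ is $Cn\ln(1/h)$-Lipschitz in $(\nu,\ell)$ for $\nu\ge\nu_1$. A union bound over a grid of spacing $n^{-2}$ shows that its supremum is at most $\mathcal L^*(\Sigma_{\theta_0})+5\ln n+1$, with probability $1-O(1/n)$. Moreover,
$$\mathcal L^*(\Sigma_{\theta_0})-\mathcal L(\Sigma_{\theta_0})=\tfrac n2(S-1-\ln S),\qquad S\sim\chi_n^2/n,$$
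which is $o(n)$ in probability. Combining this with Step 2,
$$\mathcal L\big(\tau_1(\bar\Sigma+U(\omega))\big)\ge\sup_{\nu\ge\nu_1,\,\ell}\mathcal L^*(\Sigma_\theta)+pm \tag{9}$$
with probability at least $1-p_0/2$ once $h$ is small. All estimates so far are uniform over the targets and over (6), and none depends on $\varepsilon$.

**Step 4: realization by point queries.** Fix $h$ and let $N$ be a large integer. Put
$$\varepsilon_i=N^{-2i},\qquad r_i=2^{-N^{2i+1}},\qquad c_\star=\int|e^{\mathrm i\zeta_1}-1|^{2q+2}(\ell_1\|\zeta\|)^{-2\nu_1-d}\,d\zeta .$$
The integral is finite because $0<\nu_1<q+1$.

The rule first queries $F$ and all the $z_i$. It then treats $i=1,\dots,m$ in turn. Knowing $\omega_1,\dots,\omega_{i-1}$, it sets
$$\nu_i^\circ=\nu_1-\sum_{j<i}\omega_j\varepsilon_j-\varepsilon_i$$
and picks a dyadic $\eta_i>0$ whose square equals $c_\star h^{2-2\nu_1}r_i^{2\nu_i^\circ}$ up to a relative error $1/N$. With $z_i'=z_i+(q+1)r_ie_1$, it queries
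$$z_i+r_ie_1,\ \dots,\ z_i+qr_ie_1,\quad z_i'+\eta_ie_2 .$$
For large $N$, these are new points of $\mathcal X$.

Let $\Delta_i$ be the forward difference with step $r_ie_1$. The rule forms a vector $Y^N$ by replacing the $i$-th block of derivatives in $Y$ with
$$(h/r_i)^k\Delta_i^kf(z_i)\quad(k=1,\dots,q),\qquad \frac h{\eta_i}\big[f(z_i'+\eta_ie_2)-f(z_i')\big]+B_i,$$
where $B_i=(h/\eta_i)\Delta_i^{q+1}f(z_i)$. The unqueried value $f(z_i')$ cancels in the last entry. Hence $Y^N$ is an invertible triangular linear image of the observations. The rule computes $\omega_i$ from (7), with $Y^N$ in place of $Y$.

Fix a branch $\omega\in\{0,1\}^m$. On it the design is deterministic, and we may write $Y^N=Y'+\sum_iB_ie_{t_i}$. As $N\to\infty$, the symbols of $Y'$ converge pointwise to those of $Y$, and they are bounded by $C(1+\|\xi\|)^q$. For $\tau=1$, dominated convergence gives $Y'\to Y$ in $L^2$, uniformly in $\ell$ and $\nu\ge q+\gamma/2$. The substitution $\zeta=r_i\xi$ gives
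$$\operatorname{Var}B_i=\frac{h^2r_i^{2\nu}}{\eta_i^2}\int|e^{\mathrm i\zeta_1}-1|^{2q+2}\big(r_i^2+\ell^2\|\zeta\|^2\big)^{-\nu-d/2}d\zeta. \tag{10}$$
We draw two conclusions.

*(i) For $\tau=1$, $Y^N\to Y$ in $L^2$, uniformly in $\ell$ and $\nu\ge\nu_1+\varepsilon$.* The variance (10) decreases in $\nu$. It thus suffices to take $\nu=\nu_1+\varepsilon'$ with $0<\varepsilon'\le\varepsilon$ and $\nu_1+\varepsilon'<q+1$. There, (10) is $O(r_i^{2\varepsilon'})$.

*(ii) Let $\nu(\omega)=\nu_1-\sum_i\omega_i\varepsilon_i$. Under $(\nu(\omega),\ell_1,1)$, the covariance of $Y^N$ tends to $\bar\Sigma+U(\omega)$.* Indeed,
$$\nu(\omega)-\nu_i^\circ=(1-\omega_i)\varepsilon_i-\sum_{j>i}\omega_j\varepsilon_j .$$
We have $\varepsilon_i\ln(1/r_i)\to\infty$ and $\sum_{j>i}\varepsilon_j\ln(1/r_i)\to0$. Therefore $r_i^{2(\nu(\omega)-\nu_i^\circ)}\to\omega_i$. The integrand in (10) converges in $L^1$ to that of $c_\star$, by dominated convergence. So $\operatorname{Var}B_i\to h^{2\nu_1}\omega_i$.

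The same $L^1$ convergence shows that, up to an arbitrarily small remainder, the spectral mass of $B_i$ lies where $\|\xi\|$ is within a constant factor of $1/r_i$. These scales tend to infinity, and so do their successive ratios. By Cauchy–Schwarz, the $B_i$ are asymptotically uncorrelated with each other and with $Y'$. The covariance of $Y'$ tends to $\bar\Sigma$, which proves (ii).

Now run the rule under $\theta_0$. There are finitely many branches, (i) holds on each of them, and ties in (7) have probability zero. So the realized branch equals the ideal one with probability tending to one, and the realized $Y^N$ tends to $Y$ in probability.

Differences of log-likelihoods are invariant under invertible linear maps of the data. By (i), (ii) and the positive definiteness of the limiting covariances,
$$\Lambda_n(\nu(\omega),\ell_1,\tau_1)-\sup_{\nu\ge\nu_1+\varepsilon,\ \ell,\ \tau>0}\Lambda_n(\theta)\ \longrightarrow\ \mathcal L\big(\tau_1(\bar\Sigma+U(\omega))\big)-\sup_{\nu\ge\nu_1+\varepsilon,\ \ell}\mathcal L^*(\Sigma_\theta)$$
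in probability.

This convergence is uniform over (6). The rule is scale invariant, so we may take $\tau_0=1$. The remaining parameters then lie in a compact set, on which (i) is uniform and the laws of $Y$ are tight with uniformly bounded densities.

By (9), for one sufficiently large $N$ the left side is positive with probability at least $1-p_0$. For large $N$ we also have $(\nu(\omega),\ell_1,\tau_1)\in\Theta$. On this event, every maximizer has $\hat\nu<\nu_1+\varepsilon$. ∎

### A.5 Proofs of Theorems 2 and 3(b)

We concatenate stages of Lemma 8. Before stage $k$, the set $F$ of earlier queries is one of finitely many dyadic sets, say $n_k$ of them. Choose one $h_k$ that is small enough for all of them, with $p_0=2^{-k}/n_k$, and run the stage that corresponds to the realized $F$. If (6) holds at stage $k$, a union bound over the possible sets shows that the stage fails with probability at most $2^{-k}$. Almost surely, only finitely many such stages fail.

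**Proof of Theorem 2.** Put $q=\lceil\nu_0\rceil-1$ and $\gamma=(\nu_0-q)/2$. At stage $k$, use
$$\delta=\frac{\delta_*+\ln(\tau_0/\tau_-)}{2\ln(1/h_k)},\qquad \nu_1=\nu_0-\delta,\qquad \ell_1=\ell_0,\qquad \varepsilon=\delta/2 .$$
For small $h_k$ this is a target, and (6) holds with $\tau_1=\tau_-$. The stage ends at a time $T\ge h_k^{-d}$. If it succeeds, then
$$(\nu_0-\hat\nu_T)\ln T\ge\frac d4\big(\delta_*+\ln(\tau_0/\tau_-)\big).$$
This proves the first claim.

Suppose that the estimated tail coefficient at such a time is at least half of the true one. Then $K_{\hat\theta_T}\succeq M^{-1}K_{(\hat\nu_T,\ell_0,\tau_0)}$, where $M$ depends only on $d,\nu_\pm,\ell_\pm$. Inequality (4) uses only this side of the comparison and the bound $Q_{\nu_0}\le6T$, which almost surely holds for all large $T$. It gives $(\nu_0-\hat\nu_T)\ln T\le2d(6+\ln M)$. This contradicts the previous display when $\tau_0/\tau_-$ is large enough. ∎

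**Proof of Theorem 3(b).** List all tuples $(q,\gamma,\nu_1,\ell_1)$ in which $\gamma$ and $\nu_1$ are rational, $\ell_1$ belongs to a fixed countable dense subset of $[\ell_-,\ell_+]$, and $(\nu_1,\ell_1)$ is a target. Let each tuple appear infinitely often. At stage $k$, use the $k$-th tuple and $\varepsilon=1/k$. This rule does not depend on $\theta_0$.

Fix $\theta_0$ with $\nu_0>\max\{1,\nu_-\}$. Take $q=\lceil\nu_0\rceil-1$ and a rational $\gamma\in(0,\nu_0-q)$. The list contains a tuple with these $q$ and $\gamma$, with $0<\nu_0-\nu_1\le\delta_*$ and $|\ell_0-\ell_1|\le\delta_*$.

Since the amplitude is free, (6) holds with $\tau_1=\tau_0h_k^{2\delta}$ at every sufficiently late stage that uses this tuple. Almost surely, all but finitely many of these stages succeed. Hence $\liminf_T\hat\nu_T\le\nu_1<\nu_0$. ∎
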